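# Beyond Zero-Sum Polymatrix Games: Exact Equilibria Under Random Bonuses

Claude

*Autonomous unpublished manuscript*

We extend the linear programming solution of zero-sum polymatrix games to arbitrary polymatrix games whose strategies carry Gaussian bonuses. An exact Nash equilibrium can be found in expected time polynomial in the input length, times a factor that depends only on the noise and on the non-zero-sum part of the game. For zero-sum games no noise is needed and the factor is one. Under independent bonuses, the factor is polynomial when the non-zero-sum part has boundedly many positive eigenvalues of polynomial size relative to the noise, together with any number of sufficiently small ones. For games without noise we obtain $\epsilon$-well-supported equilibria in expected time $N^{O(\gamma/\epsilon)}$ times a polynomial, where $N$ counts the strategies and $\gamma$ is the size of a given factorization bounding the non-zero-sum part.

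## 1. Introduction.

The minmax theorem reduces two-person zero-sum games to linear programming. Cai, Candogan, Daskalakis, and Papadimitriou [7], following [6, 8, 10], show that the same is true of zero-sum *polymatrix* games, in which many players interact in pairs and the total payoff is always zero. They ask whether the theorem extends to larger classes of games.

In the worst case there is little room. A bimatrix game $(U,V)$ can be solved in polynomial time if $U+V$ has rank one (Adsul et al. [1]), but rank three is already PPAD-hard (Mehta [16]). Approximate equilibria can be found when $U+V$ has fixed rank (Kannan and Theobald [12]) or sparse columns (Barman [4]), and under the Minty condition (Anagnostides et al. [2]).

Smoothed analysis (Spielman and Teng [19]) does not help automatically, since bimatrix games stay hard when every entry is perturbed (Chen et al. [9], Boodaghians et al. [5]). The work closest to ours is that of Attias et al. [3], whose model includes a random cost for each strategy. For a fixed number of players with $m$ strategies each, and a constant density parameter, they find an $\epsilon$-equilibrium with $2^{O(m)}\log(1/\epsilon)$ payoff evaluations in expectation.

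In this note we show that, once strategies carry Gaussian bonuses, *only the non-zero-sum part of a polymatrix game has to be paid for*. Our algorithm finds an exact equilibrium of the perturbed game, and the zero-sum part enters its expected running time only through the input length (Theorem 1). The theorem of [7] is the case with no non-zero-sum part and no noise. No bound on rank or on the number of players is assumed.

EXAMPLE 1. Each of $n\ge2$ firms adopts one of $m\ge 2$ technologies. The firms compete in an arbitrary zero-sum polymatrix game. In addition, a firm gains $1/(2n)$ for every other firm that makes the same choice. The total payoff is now strictly convex in $m-1$ independent directions, so the game is not a bounded-rank modification of a zero-sum game. Suppose that technology $s$ also pays each adopter a quality $\sigma\xi_s$, where the $\xi_s$ are independent standard Gaussians. We find an exact equilibrium in expected time $\exp(3\sqrt{\ln m}/\sigma)$ times a polynomial. This is polynomial whenever $\sigma\ge1/\sqrt{\ln m}$, however large the stakes of the competition.

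In §3 we treat independent bonuses of standard deviation $\sigma$. For instance, for every $m\times m$ game with the entries of $U+V$ in $[-1,1]$, we find an exact equilibrium of the perturbed game in expected time $\exp(O(\sqrt{m\log m}/\sigma))$ times a polynomial. This is subexponential for $\sigma\gg\sqrt{(\log m)/m}$. The exponential bound of [3], on the other hand, covers more general noise and games that are not polymatrix. In §4 we derive a worst-case approximation scheme. For sums of fixed column sparsity, it lowers the exponent in [4] from $O(1/\epsilon^2)$ to $O(1/\epsilon)$.

The algorithm is built from classical parts: Minty's parametrization of monotone maps [17], and simplicial path following with a shrinking mesh (Eaves and Saigal [11], Todd [20]). Renegar [18] bounded the average number of pivots of simplicial methods per unit length of a well-behaved curve. Here we bound the length of the whole path, with no smoothness or conditioning assumption.

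## 2. The main result.

We begin with notation. All games are rational, and norms are Euclidean unless marked otherwise.

DEFINITION 1. A *polymatrix game* $\mathcal G$ has players $1,\dots,n$, finite strategy sets $S_i$, and a two-person game $(p^{ij},p^{ji})$ on each edge $[i,j]$ of a graph on the players. A player uses one strategy on all her edges and collects the sum of their payoffs. The game is *zero-sum* if the total payoff of all players is always zero.

Let $N=\sum_i|S_i|$ and $m=\max_i|S_i|\ge2$. Let $\Delta\subset\mathbb R^N$ be the set of mixed strategy profiles, and $\mathcal T$ the span of $\Delta-\Delta$. As in [7], let $R$ be the $N\times N$ matrix with $R_{(i:s),(j:r)}=p^{ij}(s,r)$ on edges and zero elsewhere. The total payoff at $x$ is $x^\top Rx$.

For $b\in\mathbb R^N$, write $\mathcal G+b$ for the game in which player $i$ also receives the *bonus* $b_{(i:s)}$ when she plays $s$. A profile $x\in\Delta$ is a Nash equilibrium of $\mathcal G+b$ exactly when

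$$(y-x)^\top(Rx+b)\le0\quad\text{for all }y\in\Delta.\tag{1}$$

DEFINITION 2. A *cover* of $\mathcal G$ is a matrix $A\in\mathbb Q^{N\times k}$, $k\ge0$, such that

$$h^\top Rh\le\|A^\top h\|^2\quad\text{for all }h\in\mathcal T.\tag{2}$$

Every game has a cover, for instance a large multiple of the identity. We compute a good one in §3. In a zero-sum game $x^\top Rx$ vanishes on the affine hull of $\Delta$, so $h^\top Rh=0$ on $\mathcal T$. Hence zero-sum games have the empty cover, $k=0$, and *adding a zero-sum polymatrix game to $\mathcal G$ does not change its covers*. A bimatrix game with $U+V=B_1B_2^\top$ has the cover $\frac12\binom{B_1}{B_2}$, because $a^\top b\le\frac14\|a+b\|^2$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. The *Wills functional* of a nonempty compact convex set $Y\subset\mathbb R^k$ is

$$W(Y)=\int_{\mathbb R^k}\max_{y\in Y}\varphi(v-y)\,dv,$$

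with $W=1$ when $k=0$. It is monotone under inclusion, invariant under translation, and equal to one at a point.

To keep inputs finite we discretize the noise. A *$\beta$-bit Gaussian* $\hat\xi$ is obtained from a standard Gaussian $\xi\in\mathbb R^k$ by clipping each coordinate to $[-(N+k),N+k]$ and rounding it to the nearest multiple of $2^{-\beta}$.

THEOREM 1. *There are a polynomial $\beta_0$ and a randomized algorithm with the following properties. Its input is a polymatrix game $\mathcal G$, a cover $A$ with $k$ columns, and an invertible $G\in\mathbb Q^{k\times k}$, of total encoding length $L$, together with a vector $\hat\xi\in\mathbb Q^k$. It always returns an exact Nash equilibrium of $\mathcal G+AG\hat\xi$. If $\hat\xi$ is a $\beta$-bit Gaussian with $\beta\ge\beta_0(L)$, its expected running time is at most*

$$\operatorname{poly}(L,\beta)\cdot W\big(2G^{-1}A^\top\Delta\big).$$

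The polynomials do not depend on $k$. The proof occupies the rest of this section.

**A family of convex programs.** For $u\in\mathbb R^k$ put $F_u(x)=Rx+A(u-2A^\top x)$, and consider the following program, of the type introduced by Mangasarian and Stone [14]:

$$\mathrm{QP}(u):\qquad\min_{x,w}\ \sum_iw_i-x^\top F_u(x)$$

$$\text{subject to}\quad w_i\ge F_u(x)_{(i:s)}\ \text{ for all }i\text{ and }s\in S_i,\qquad x\in\Delta.$$

For a zero-sum game with the empty cover, this is the linear program of [7].

LEMMA 1. *The program $\mathrm{QP}(u)$ is convex. Its optimal profiles are exactly the $x\in\Delta$ with $(y-x)^\top F_u(x)\le0$ for all $y\in\Delta$, and they all give the same vector $z(u):=2A^\top x$. The map $C(u):=u-z(u)$ is 1-Lipschitz, and every optimal profile is a Nash equilibrium of $\mathcal G+AC(u)$.*

PROOF. The quadratic part of the objective is $2\|A^\top x\|^2-x^\top Rx$, which is convex on the affine hull of $\Delta$ by (2). For fixed $x$, the least objective value is $\max_{y\in\Delta}(y-x)^\top F_u(x)\ge0$. It is zero at a fixed point of $x\mapsto\operatorname{proj}_\Delta(x+F_u(x))$, which exists by Brouwer's theorem. This gives the description of the optimal profiles.

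Let $x,x'$ be optimal for $u,u'$, and put $h=x-x'$. Then $h^\top F_u(x)\ge0\ge h^\top F_{u'}(x')$, so by (2),

$$0\le h^\top Rh-2\|A^\top h\|^2+(u-u')^\top A^\top h\le(u-u')^\top A^\top h-\|A^\top h\|^2.$$

Taking $u=u'$ shows that $z(u)$ is well defined. In general,

$$\|C(u)-C(u')\|^2=\|u-u'\|^2-4\big((u-u')^\top A^\top h-\|A^\top h\|^2\big)\le\|u-u'\|^2.$$

Finally, $F_u(x)=Rx+AC(u)$ at an optimal $x$, so (1) holds with $b=AC(u)$. Q.E.D.

Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. [13]). This settles the case $k=0$, and we assume $k\ge1$ from now on. We can evaluate $C$, and we wish to invert it at a random point. We use only that $C$ is 1-Lipschitz and that $u-C(u)$ lies in the convex set $Z:=2A^\top\Delta$.

**Gaussian estimates.** We need three facts about convex sets.

LEMMA 2. *Let $Y\subset\mathbb R^k$ be nonempty, compact and convex, and let $\xi$ be a standard Gaussian.*

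(a) *For every vector $a$, $W(Y+[0,a])\le(1+\|a\|/\sqrt{2\pi})\,W(Y)$.*

(b) *If $Y=\sum_iY_i$, where $Y_i$ is the convex hull of at most $m$ vectors of norm at most $r_i$, then $W(Y)\le\exp(\sqrt{2\ln m}\,\sum_ir_i)$.*

(c) *For every closed convex $K\subseteq\mathbb R^k$ and $r>0$, $\Pr[\operatorname{dist}(\xi,\partial K)\le r]\le3k^{3/2}r$.*

PROOF. (a) The integrand of $W(Y)$ is proportional to $e^{-\operatorname{dist}(v,Y)^2/2}$. Its restriction $f(t)$ to a line parallel to $a$, parametrized by length, is unimodal. Let its maximum be $f^*=f(t^*)$. Adding $[0,a]$ to $Y$ replaces $f(t)$ by $\max_{0\le s\le\|a\|}f(t-s)$, which increases the integral along the line by $\|a\|f^*$. The shortest segment from the line to $Y$ is orthogonal to the line, so $f(t)\ge f^*e^{-(t-t^*)^2/2}$ and $\int f\ge\sqrt{2\pi}f^*$. Now integrate over all such lines.

(b) McMullen's inequality [15], in the Gaussian form given by Vitale [21], states that $W(Y)\le\exp(\mathbb E\max_{y\in Y}\xi^\top y)$. The expectation is additive under Minkowski sums, and it is at most $r_i\sqrt{2\ln m}$ for $Y_i$.

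(c) Let $K'$ be the closed $r$-neighborhood of $K$. Suppose $\xi$ is within $r$ of $p\in\partial K$, and let $\nu$ be an outer unit normal at $p$. Then $\xi\in K'$, while $p+2r\nu\notin K'$ is within $3r$ of $\xi$. The convex hull of the $2k$ points $\xi\pm3r\sqrt k\,e_a$ contains the ball of radius $3r$ about $\xi$, so one of these points is outside $K'$. Given the other coordinates, each of these $2k$ events confines $\xi_a$ to an interval of length $3r\sqrt k$. The total probability is at most $6k^{3/2}r/\sqrt{2\pi}$. Q.E.D.

**A simplicial path.** Fix a power of two $D\ge\max(1,\operatorname{diam}Z)$ and put $\delta_j=2^{-j}D$. Choose $J\ge1$ such that

$$k\,\|G^{-1}\|\,\delta_J\le\varepsilon_0:=4^{-N}k^{-2}.\tag{3}$$

Both $\log D$ and $J$ can be taken polynomial in $L$. Draw $\theta$ uniformly from $\delta_J\mathbb Z^k\cap[0,D)^k$, independently of the noise, and put $\Lambda_j=\theta+\delta_j\mathbb Z^k$.

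Let $K_j$ be the Freudenthal triangulation on $\Lambda_j$ (see [20]). The vertices of a simplex are obtained by starting at a point of $\Lambda_j$ and taking the steps $\delta_je_1,\dots,\delta_je_k$ in some order. The simplices are the cells cut out by the hyperplanes on which a coordinate of $u-\theta$, or a difference of two coordinates, lies in $\delta_j\mathbb Z$. Thus $K_j$ refines $K_{j-1}$.

Put $C_0(u)=u-z(0)$. For $j\ge1$, let $C_j$ be the piecewise linear interpolant of $C$ on $K_j$. Since simplices of $K_j$ have diameter $\sqrt k\,\delta_j$,

$$\|C_j(u)-C(u)\|\le\sqrt k\,\delta_j\qquad(j\ge1).\tag{4}$$

For $1\le j\le J$, triangulate the *slab* $\mathbb R^k\times[j-1,j]$ in the same way. Start at a point of $\Lambda_j\times\{j-1\}$ and take, in some order, the $k$ horizontal steps $\delta_je_a$ and one vertical unit step. Define

$$H(v,j-1)=C_{j-1}(v),\qquad H(v,j)=C_j(v)\qquad(v\in\Lambda_j),$$

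and extend $H$ affinely to each simplex of the slab. By refinement, $H$ equals $C_{j-1}$ on the whole bottom of the slab, and it equals $C_j$ on the top. So $H$ is well defined and continuous on $\mathbb R^k\times[0,J]$. Since $Z$ is convex, interpolation preserves the property

$$u-H(u,t)\in Z.\tag{5}$$

A *facet* is a $k$-dimensional face of a simplex of a slab. A facet $\tau$ is a *door* for $g\in\mathbb R^k$ if $g\in H(\tau)$. We call $g$ *generic* if it lies on the boundary, in $\mathbb R^k$, of no set $H(\tau)$.

LEMMA 3. *Given a generic rational $g$, one can find $u$ with $\|C(u)-g\|\le\sqrt k\,\delta_J$ by visiting a sequence of distinct simplices, each having a door for $g$. The time per simplex, and the encoding length of $u$, are polynomial in $L$ and the length of $g$.*

PROOF. By genericity, $H$ is injective on each door, and the preimage of $g$ lies in the door's relative interior. In a simplex with a door, the affine equation $H=g$ therefore defines a line through the interior. It meets the simplex in a segment that joins two doors.

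Consider an endpoint of such a segment. If its door is not horizontal, exactly one other simplex of the slab shares that door. If its door is horizontal at a level $0<j<J$, the endpoint also lies in a horizontal facet of the adjacent slab. That facet is a door, so it contains the point in its relative interior. It is therefore unique, and it belongs to one simplex of that slab. Thus every endpoint is shared by exactly two segments, except at levels $0$ and $J$, where it belongs to one.

By (5) there are finitely many segments. At level $0$ the only solution is $u=g+z(0)$. The path that starts there must therefore end at level $J$, at a point with $C_J(u)=g$, and (4) applies.

The vertices encountered project to points of $\delta_J\mathbb Z^k$ within $\sqrt kD$ of $g+Z$, so they have polynomial length. The value of $H$ at a vertex requires at most $k+1$ evaluations of $C$. Each segment is computed afresh from these values by linear algebra. The next simplex is found by replacing one vertex or, when changing slabs, by rounding and sorting the coordinates of the endpoint. Q.E.D.

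**The length of the path.** Interpolation can increase the Lipschitz constant of $C$, and a volume estimate based on that constant would lose a factor exponential in $k$. We avoid the loss by using the fact that a Freudenthal simplex is spanned by coordinate steps, to which Hadamard's inequality applies.

LEMMA 4. *Let $g=G\xi$ with $\xi$ a standard Gaussian, and let $W=W(G^{-1}Z)$. The expected number, over $\xi$ and $\theta$, of simplices with a door for $g$ is at most $48k^{5/2}JW$.*

PROOF. Fix a slab $j$ and write $\delta=\delta_j$. For a simplex of the slab, let $f_1,\dots,f_{k+1}$ be the increments of $H$ along its successive steps.

A horizontal increment has norm at most $\delta$. At the top of the slab this is the Lipschitz property of $C$. At the bottom, a step in direction $e_a$ lies in a simplex of $K_{j-1}$. If $j\ge2$, the $a$th partial derivative of $C_{j-1}$ on that simplex has the form

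$$\big(C(v'+\delta_{j-1}e_a)-C(v')\big)/\delta_{j-1},$$

which has norm at most one. If $j=1$, it is $e_a$.

The vertical increment has norm at most $2\sqrt k\,\delta$. This follows from (4) if $j\ge2$, and from $\|z(v)-z(0)\|\le D=2\delta$ if $j=1$.

By Hadamard's inequality, any $k$ of the $f_l$ have determinant at most $2\sqrt k\,\delta^k$ in absolute value. The successive increments along a facet arise by deleting $f_1$, deleting $f_{k+1}$, or merging $f_l,f_{l+1}$ into their sum. Hence every facet $\tau$ satisfies

$$\operatorname{vol}H(\tau)\le4\sqrt k\,\delta^k/k!.\tag{6}$$

Let $\rho$ be the density of $g$, and let $\bar\rho(u)=\max_{z\in Z}\rho(u-z)$. By (5), $\rho(H(u,t))\le\bar\rho(u)$. Since $H$ is affine on $\tau$, for fixed $\theta$ we obtain

$$\Pr[g\in H(\tau)]\le\frac{4\sqrt k\,\delta^k}{k!}\cdot\operatorname*{avg}_{(u,t)\in\tau}\bar\rho(u).\tag{7}$$

Each point of $\delta_J\mathbb Z^k$ belongs to $\Lambda_j$ with probability $(\delta_J/\delta)^k$. So for any fixed $p\in\mathbb R^k$,

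$$\begin{aligned}
\delta^k\,\mathbb E_\theta\sum_{v\in\Lambda_j}\bar\rho(v+p)
&=\delta_J^k\sum_{v\in\delta_J\mathbb Z^k}\bar\rho(v+p)\\
&\le\int\max_{z\in Z+[0,\delta_J]^k}\rho(u-z)\,du\\
&=W\big(G^{-1}Z+G^{-1}[0,\delta_J]^k\big)\le2W.
\end{aligned}\tag{8}$$

The last step applies Lemma 2(a) to $k$ segments, each of length at most $1/k$ by (3).

Up to translation by $\delta\mathbb Z^k$, the slab contains $(k+1)!\,(k+2)$ pairs consisting of a simplex and one of its facets. Sum (7) over the translates of each pair, and apply (8) inside the average. The expected number of pairs whose facet is a door is at most

$$(k+1)!\,(k+2)\cdot\frac{4\sqrt k}{k!}\cdot2W\le48k^{5/2}W.$$

There are $J$ slabs. Q.E.D.

It remains to pass to an exact equilibrium and to account for the discretized noise.

PROOF OF THEOREM 1. For a set $\Sigma$ of pairs $(i{:}s)$ and a vector $g$, consider the linear system in $(x,w)$

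$$x\in\Delta,\qquad x=0\text{ outside }\Sigma,\qquad(Rx+Ag)_{(i:s)}\le w_i\ \text{ for all }(i{:}s),\text{ with equality on }\Sigma.\tag{9}$$

Each solution is an equilibrium of $\mathcal G+Ag$, and each equilibrium solves (9) with $\Sigma$ equal to its support. The set $P_\Sigma$ of vectors $g$ for which (9) is feasible is a polyhedron.

Put $\hat g=G\hat\xi$. The algorithm interleaves two procedures, and stops as soon as either has solved a system (9) at $\hat g$.

- The first follows the path of Lemma 3 for $\hat g$ to a point $u$, solves $\mathrm{QP}(u)$, and tries (9) with $\Sigma$ the support of the solution. It gives up if it meets a degeneracy or if the system is infeasible.
- The second tries all $2^N$ sets $\Sigma$.

The output is always correct, and for a $\beta$-bit Gaussian the time never exceeds $2^N\operatorname{poly}(L,\beta)$.

Let $\xi$ be the Gaussian underlying $\hat\xi$, let $g=G\xi$, and put $\varepsilon_1=\sqrt k\,2^{-\beta}$. We take $\beta_0$ large enough that $\varepsilon_1\le\varepsilon_0$. For fixed $\theta$, consider three bad events.

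(i) $\|\xi\|_\infty>N+k$. This has probability at most $2ke^{-(N+k)^2/2}\le2^{-N}$.

(ii) $\xi$ is within $2\varepsilon_0$ of the boundary of some $G^{-1}P_\Sigma$. By Lemma 2(c), this has probability at most $2^N\cdot6k^{3/2}\varepsilon_0\le6\cdot2^{-N}$.

(iii) Event (i) fails, and $\xi$ is within $\varepsilon_1$ of the boundary of some $G^{-1}H(\tau)$. By (5), such a facet $\tau$ contains a point $(u,t)$ with $u\in Z+G[-(N+k+1),N+k+1]^k$. There are at most $2^{\operatorname{poly}(L)}$ facets with this property, and the bound does not depend on $\theta$ or $\beta$. By Lemma 2(c), a polynomial $\beta_0$ makes the probability at most $2^{-N}$.

Suppose none of these events occurs. Then $\|\xi-\hat\xi\|\le\varepsilon_1$, and the segment from $g$ to $\hat g$ meets the boundary of no $H(\tau)$. So $\hat g$ is generic and has the same doors as $g$.

The first procedure thus reaches a point $u$ and a support $\Sigma$, and $C(u)\in P_\Sigma$ by Lemma 1. By Lemma 3 and (3), both $G^{-1}C(u)$ and $\hat\xi$ lie in the ball of radius $2\varepsilon_0$ about $\xi$. This ball misses the boundary of $G^{-1}P_\Sigma$. Hence $\hat g\in P_\Sigma$, and the first procedure succeeds.

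By Lemma 4, the expected time is at most

$$\operatorname{poly}(L,\beta)\,\big(48k^{5/2}JW+8\cdot2^{-N}\cdot2^N\big).$$

Since $W\ge1$, the theorem follows. Q.E.D.

*Remark.* In Example 1, $h^\top Rh\le\|\sum_ih_i\|^2/(2n)$ on $\mathcal T$. For a rational $c\in[1/\sqrt{2n},1/\sqrt n]$, the matrix whose row $(i{:}s)$ is $c\,e_s^\top$ is therefore a cover. The qualities correspond to $G=(\sigma/c)I$. Lemma 2(b), with $r_i=2c^2/\sigma$, gives $W\le\exp(3\sqrt{\ln m}/\sigma)$, as claimed.

## 3. Independent bonuses.

When every strategy receives its own independent bonus, no cover has to be supplied. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and put

$$Q=\tfrac12\,\Pi(R+R^\top)\Pi.$$

This matrix is unchanged when a zero-sum polymatrix game is added to $\mathcal G$.

THEOREM 2. *Let $\mathcal G$ be a polymatrix game and $\sigma>0$ a rational number, of total encoding length $L$. Let $\hat\xi\in\mathbb Q^N$ be a $\beta$-bit Gaussian, with $\beta$ at least a fixed polynomial in $L$. An exact Nash equilibrium of $\mathcal G+\sigma\hat\xi$ can be found in expected time $\operatorname{poly}(L,\beta)\cdot W_0$, where $W_0$ satisfies both of the following bounds.*

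(a) *If $\lambda_1,\lambda_2,\dots$ are the positive eigenvalues of $Q$, with multiplicity, then*

$$W_0\le\prod_j\big(1+2\sqrt n\,\lambda_j/\sigma\big).$$

(b) *If $\mathcal G$ is the sum of a zero-sum polymatrix game and a polymatrix game of maximum degree $d$ whose edges satisfy $|p^{ij}(s,r)+p^{ji}(r,s)|\le\eta$, then*

$$W_0\le\exp\big(3n\eta\sqrt{dm\ln m}\,/\sigma\big).$$

PROOF. Let $Q_+$ be $Q$ with its negative eigenvalues replaced by zero. Put $Y_0=(2/\sigma)Q_+\Delta$, $W_0=W(Y_0)$, and $\zeta=\sigma/(8N^2)$.

Compute a rational symmetric matrix $A$ so close to $(Q_++\zeta I)^{1/2}$ that

$$A^2=Q_++E,\qquad0\prec E\preceq2\zeta I.$$

This takes polynomial time. Indeed, the eigenvalues of $Q$ can be approximated from its characteristic polynomial, distinct ones are $2^{-\operatorname{poly}(L)}$ apart, and Lagrange interpolation gives the spectral projections.

The matrix $A$ is invertible. It is a cover because $h^\top Rh=h^\top Qh\le h^\top Q_+h$ on $\mathcal T$. Apply Theorem 1 with $G=\sigma A^{-1}$. The bonus is $\sigma\hat\xi$, and

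$$2G^{-1}A^\top\Delta=(2/\sigma)A^2\Delta\subseteq Y_0+(2/\sigma)E\Delta.$$

The last summand lies in a cube of side $8\zeta\sqrt n/\sigma\le1/N$. By Lemma 2(a), the factor in Theorem 1 is at most $2W_0$.

For (a), note that $\Delta$ has diameter at most $\sqrt{2n}$. In an eigenbasis of $Q$, the set $Y_0$ thus lies in a box whose nonzero sides are $2\sqrt{2n}\,\lambda_j/\sigma$. Apply Lemma 2(a) to each side.

For (b), write $Q=\Pi M\Pi$, where $M$ is the symmetric part of the payoff matrix of the second summand. The entries of $M$ are at most $\eta/2$ in absolute value. For $e=e_{(i:s)}$, the vector $\Pi e$ is a difference of two mixed strategies of player $i$. So $M\Pi e$ has at most $dm$ nonzero entries, each at most $\eta$ in absolute value. Hence

$$\|Q_+e\|\le\|Qe\|\le\eta\sqrt{dm}.$$

Apply Lemma 2(b) with $r_i=2\eta\sqrt{dm}/\sigma$. Q.E.D.

By (a), the expected time is polynomial whenever a fixed number of the $\lambda_j$ are at most $\sigma\operatorname{poly}(L)$ and the others, however many, sum to $O(\sigma\log L/\sqrt n)$. The negative eigenvalues are unrestricted.

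For $m\times m$ bimatrix games, (b) gives $W_0\le\exp(6\eta\sqrt{m\ln m}/\sigma)$, where $\eta$ bounds the entries of $U+V$. This is polynomial if $\eta=O(\sigma\sqrt{(\ln m)/m})$, whatever the rank of $U+V$. It is $2^{o(m)}$ if $\eta=o(\sigma\sqrt{m/\ln m})$.

## 4. Games without noise.

If the game is given without noise, the algorithm can add its own, a device also used in [3]. A profile is an *$\epsilon$-well-supported equilibrium* if every strategy played with positive probability is within $\epsilon$ of a best response.

For a cover $A$, let $r_i$ be the largest norm of a row belonging to player $i$, and put

$$\gamma(A)=\Big(\max_ir_i\Big)\sum_ir_i.$$

THEOREM 3. *Given a polymatrix game, a cover $A$, and a rational $\epsilon>0$, of total encoding length $L$, a randomized algorithm that never errs finds an $\epsilon$-well-supported equilibrium in expected time*

$$\operatorname{poly}(L)\cdot(4N)^{24\gamma(A)/\epsilon}.$$

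PROOF. If $A=0$, use the empty cover. Otherwise let $r=\max_ir_i$ and $\alpha_0=\epsilon/(3r\sqrt{2\ln4N})$. Take $G=\alpha I$ with $\alpha\in[\alpha_0/2,\alpha_0]$ a rational number of polynomial length, and take $\beta$ polynomial as in Theorem 1.

Each coordinate of $\alpha A\xi$ exceeds $\epsilon/3$ in absolute value with probability at most $1/(2N)$. Clipping occurs with probability at most $2^{-N}\le1/4$. Without clipping, rounding changes a coordinate of the bonus by at most $\alpha r\sqrt k\,2^{-\beta}\le\epsilon/6$. Hence $\|\alpha A\hat\xi\|_\infty\le\epsilon/2$ with probability at least $1/4$.

Sample $\hat\xi$ until this holds, and then run the algorithm of Theorem 1. The conditioning multiplies the expected time by at most a constant. It is enough to sample the same grid within total variation distance $2^{-N-3}$, which takes polynomial time, because no run exceeds $2^N\operatorname{poly}(L)$ steps.

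An exact equilibrium under bonuses of size at most $\epsilon/2$ is $\epsilon$-well-supported in the original game. Finally, Lemma 2(b) gives

$$\ln W\big((2/\alpha)A^\top\Delta\big)\le\frac{2\sqrt{2\ln m}}{\alpha}\sum_ir_i\le\frac{24\,\gamma(A)}{\epsilon}\ln4N.$$

Q.E.D.

In Example 1 we have $\gamma(A)=nc^2\le1$. Up to a polynomial factor, the time is then $N^{O(1/\epsilon)}$, for any number of firms and any zero-sum competition among them.

Next, consider a bimatrix game in which each column of $U+V$ has at most $s$ nonzero entries, all in $[-2,2]$. Take $B_1=tI$ and $B_2^\top=(U+V)/t$, with $t=\lceil(4s)^{1/4}\rceil$. The resulting cover has $\gamma=O(\sqrt s)$, so the time is $N^{O(\sqrt s/\epsilon)}$ up to a polynomial factor. Barman's deterministic algorithm [4] takes time $N^{O(\log s/\epsilon^2)}$ for $s\ge4$ and returns an ordinary $\epsilon$-equilibrium. His dependence on $s$ is better. Ours is better in $\epsilon$, and the equilibrium is well supported.

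## 5. Discussion.

The linear program for zero-sum polymatrix games is the zero-dimensional member of a family of convex programs. Following a path through this family solves any polymatrix game with Gaussian bonuses, at an expected cost that depends on the zero-sum part only through its encoding length.

Two features of these results cannot be removed unless PPAD has randomized polynomial-time algorithms. The first is the noise in Theorem 2. A bimatrix game of rank three has a cover with three columns, and so $Q$ has at most three positive eigenvalues. Theorem 2(a) solves such games in expected polynomial time when payoffs are bounded and $\sigma$ is inverse polynomial, yet without noise they are PPAD-hard [16]. The second is the superpolynomial dependence on $\log W$. If $W$ could be replaced in Theorem 1 by a polynomial in $\log W$, the proof of Theorem 3 would give a randomized fully polynomial approximation scheme for all bimatrix games, whereas inverse-polynomial approximation is PPAD-hard [9].

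Our exact algorithm does not subsume the worst-case algorithm for rank one [1], and it finds only one equilibrium. We do not know whether an equilibrium of maximum total payoff can be found within a similar bound. It would also be interesting to determine whether the classical Lemke algorithm admits a running-time bound of the same kind.
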